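# Identifying Mixed Memberships Is as Hard as Solving Polynomial Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the edge probabilities of a Mixed Membership Stochastic Blockmodel (MMSB) determine the memberships of its nodes. Known criteria are only sufficient, or also restrict the competing model. We show that an exact criterion would have to decide arbitrary systems of polynomial equations. The set of parameters generating a given probability matrix can be homeomorphic to any compact semialgebraic set, even when the communities are perfectly assortative and each has an almost pure node. Deciding identifiability is complete for the universal theory of the reals. It remains so with exactly pure nodes and a full rank connectivity matrix, although there a bounded number of well spread zeros per row makes almost every model identifiable. Every fixed identifiable model of full rank can be estimated node by node at a polynomial rate, but the exponent can be exponentially small in the number of communities. Our construction also shows that nonnegative matrix factorization with inner dimension equal to the rank is $\exists\mathbb R$-complete and can require irrational numbers.

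## 1 Introduction

A scientist may work in three fields, and a protein may take part in several complexes. Overlapping community detection reports such facts as numbers: a node is 70% in one group and 30% in another. These numbers are meaningful only if no other assignment explains the network equally well.

The standard model is the MMSB [2]. Node $i$ has a probability vector $\theta_i\in\mathbb R^K$, which forms row $i$ of $\Theta$. Given a symmetric $B\in[0,1]^{K\times K}$ and a sparsity level $\rho$, edges are drawn independently:

$$P=\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(\rho P_{ij}).$$

Mao, Sarkar and Chakrabarti [20] proved row-wise eigenvector bounds for this model and used them to estimate every $\theta_i$ at rate $\tilde O(1/\sqrt{n\rho})$. They assume that $B$ has full rank and that each community has a *pure* node, one that belongs to it alone. They also sought necessary and sufficient conditions for identifiability. Their Theorem 2.1 gives uniqueness among models with pure nodes. Their Theorem 2.2 shows that pure nodes are necessary when all entries of $\rho B$ lie strictly between 0 and 1.

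Two cases remain. First, $B$ may have zeros, as in the diagonal model of [19] and in every bipartite network. Second, the competing model need not have pure nodes, even when the true one does.

Other results assume pure nodes [15, 25] or the weaker *sufficiently scattered* condition [3, 12, 13]. That condition comes from work on the uniqueness of nonnegative matrix factorization (NMF) [8]. It is NP-hard to check [10, 13], but it is only sufficient, so this does not settle the complexity of identifiability. Krone and Kubjas [17] study local uniqueness of NMF through rigidity theory.

On the computational side, Vavasis [24] proved that it is NP-hard to decide whether a matrix of rank $K$ has an NMF of inner dimension $K$. When the inner dimension may exceed the rank, NMF can require irrational numbers [5], and it is universal and $\exists\mathbb R$-complete [22]; see also [7]. Identifiability theory mainly concerns the full rank case, where factorizations differ only by a change of basis. To our knowledge, these questions were open in that case.

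We make four contributions.

**Universality:** Any bounded system of polynomial equations can be encoded as the set of all MMSB representations of one matrix. Every representation has $B=I$.

**Identifiability:** Deciding identifiability is $\forall\mathbb R$-complete, both for $B=I$ and under the assumptions of [20]. We also give an expansion condition on the zeros of $B$ that ensures identifiability almost everywhere.

**Node-wise error bounds:** Identifiability gives a polynomial rate for every node. However, the error can be of order $(n^2\rho)^{-2^{-\Omega(K)}}$ or worse for every estimator.

**Full rank NMF:** Existence is $\exists\mathbb R$-complete and uniqueness is $\forall\mathbb R$-complete.

## 2 Notations and Identifiability

We write $e_k$ for a coordinate vector, $\mathbf 1$ for the all ones vector, and $J=\mathbf 1\mathbf 1^T$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator (or Euclidean), Frobenius and entrywise norms. Matrix inequalities are entrywise. A *stochastic* matrix is nonnegative with unit row sums. A *monomial* matrix is a positive diagonal matrix times a permutation matrix $\Pi$. We write $\operatorname{rank}_+$ for nonnegative rank, and $\tilde O$ hides powers of $\log n$.

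### 2.1 Identifiability

**Definition 2.1.** A *representation* of $P$ is a pair $(\Theta,B)$ with $\Theta\in\mathbb R^{n\times K}$ stochastic, $B\in[0,1]^{K\times K}$ symmetric, and $P=\Theta B\Theta^T$. Let $\mathcal F(P)$ be the space of representations modulo relabeling of the communities. A model is *identifiable* if $\mathcal F(P)$ is a single point.

We always take $\operatorname{rank}P=K$, and we often use the following fact. If $X,X',L,R$ have $K$ columns and $XX'^T=LR^T$ has rank $K$, then comparing column spaces gives

$$L=XY,\qquad R=X'Y^{-T}\qquad\text{for some invertible }Y.\tag{1}$$

In particular, repeating rows of $\Theta$ does not affect identifiability.

**Lemma 2.1.** *Suppose $B$ is invertible and every community has a pure node. The model is identifiable if and only if*

$$B=NB'N^T,\quad N\text{ stochastic},\quad B'\in[0,1]^{K\times K}\tag{2}$$

*forces $N$ to be a permutation matrix. This fails if $\|B\|_{\max}<1$ and the support of one row of $B$ is contained in that of another.*

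*Proof.* By (1), any representation has $\Theta'=\Theta N$ and $B=NB'N^T$. The rows of $N$ are the rows of $\Theta'$ at the pure nodes, so $N$ is stochastic. Conversely, (2) gives the representation $(\Theta N,B')$.

If the support of row $k$ lies in that of row $l$, take $N=I+\epsilon e_l(e_k-e_l)^T$. For small $\epsilon>0$, the entries of $N^{-1}BN^{-T}$ lie in $[0,1]$. ∎

So in a sparse network, pure nodes exclude all competitors only with the help of zeros in $B$.

### 2.2 Quadratic systems

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities. It contains NP, and its complementary class is $\forall\mathbb R$. Identifiability of a rational model lies in $\forall\mathbb R$. Indeed, it fails exactly when some representation has a column different from every column of $\Theta$.

**Definition 2.2.** A *quadratic system* with $d$ variables and $q$ equations consists of a nonempty polytope $\mathcal Q\subseteq[-1,1]^d$, given by linear inequalities, and a set $\mathcal E$ of $q$ index triples. Its solution set is

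$$\mathcal V=\{x\in\mathcal Q:\ x_ax_b=x_c\text{ for all }(a,b,c)\in\mathcal E\}.$$

The next lemma collects standard normal forms. Its proof is in Appendix A.

**Lemma 2.2.** *For quadratic systems with rational data:*

*(a) Every compact semialgebraic set is homeomorphic to some $\mathcal V$.*

*(b) Deciding $\mathcal V\ne\emptyset$ is $\exists\mathbb R$-hard. Given that $0\in\mathcal V$, deciding $\mathcal V=\{0\}$ is $\forall\mathbb R$-hard.*

*(c) For every real algebraic number $\alpha$, some $\mathcal V$ is a single point whose first coordinate generates $\mathbb Q(\alpha)$.*

## 3 Main results

### 3.1 Universality

**Theorem 3.1 (Universality).** *Given a quadratic system and $\epsilon\in(0,1)$, let $K=4+32(d+q)$. There are a symmetric matrix $P$ of rank $K$ with positive entries, and a continuous map $x\mapsto\Theta(x)$ on $\mathcal V$, such that:*

*(a) The representations of $P$ are exactly the pairs $(\Theta(x)\Pi,I)$ with $x\in\mathcal V$. The induced map $\mathcal V\to\mathcal F(P)$ is a homeomorphism.*

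*(b) In every representation, each community has a node with membership at least $1-\epsilon$ in it.*

*(c) For rational input, $P$ is rational and computable in polynomial time. So is $\Theta(0)$ when $0\in\mathcal V$.*

The proof is in Section 4. Combining it with Lemma 2.2 gives the following.

**Corollary 3.2.** *Every compact semialgebraic set is homeomorphic to some $\mathcal F(P)$. Deciding whether a rational model $(\Theta,I)$ is identifiable is $\forall\mathbb R$-complete.*

Hence, unless $\mathrm{NP}=\exists\mathbb R$, neither identifiability nor its failure always has a certificate that can be verified in polynomial time.

**Remark 3.1 (Related models).** The proof shows that every factorization $P=LCL^T$ with $L,C\ge0$ and inner dimension $K$ has $C$ diagonal and $LC^{1/2}=\Theta(x)\Pi$. So the corollary also covers uniqueness for symmetric NMF and for the degree-corrected model with unit diagonal [15]. All the representations have the same $B$, so selecting one by $\det B$ does not remove the ambiguity.

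### 3.2 Models with pure nodes

The representations in Theorem 3.1 are close to each other. The next result has exactly pure nodes and a large ambiguity.

**Theorem 3.3.** *Deciding identifiability is $\forall\mathbb R$-complete for rational models in which $B$ is invertible and every community has a pure node. It remains hard under the promise that the model is either identifiable, or has a second representation in which one of the pure nodes has no membership above $1/3$.*

Thus the worst case is intractable. A few well spread zeros nevertheless suffice for typical $B$. For a simple graph $Z$ on $[K]$, let $\Gamma(S)$ be the set of vertices with a neighbor in $S$.

**Assumption 3.1.**

1. If $k\in S$ and $|S|\le K/20$, then $|\Gamma(S)|\ge|\Gamma(k)|+16(|S|-1)$.
2. Any two sets of size greater than $K/20$, possibly overlapping, are joined by an edge.
3. All degrees are at most $K/20$.

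**Theorem 3.4 (Almost everywhere identifiability).** *Let $Z$ satisfy Assumption 3.1. For Lebesgue almost every symmetric $B\in[0,1]^{K\times K}$ that vanishes on the edges of $Z$, every model $(\Theta,B)$ with a pure node in each community is identifiable.*

A random regular graph of sufficiently large constant degree satisfies the assumption with probability tending to one. So $O(K)$ zeros are enough, while Lemma 2.1 shows that every row needs one when $\|B\|_{\max}<1$. The proofs are in Appendices B and C.

**Remark 3.2 (Dirichlet memberships).** Both theorems extend to i.i.d. memberships with full support, such as Dirichlet draws, when the competitor may have any membership law. Equality of the graph laws for all $n$ gives a coupling with $\theta_1^TB\theta_2=\theta_1'^TB'\theta_2'$ almost surely [14]. Since $B$ is invertible, $\theta'=N^T\theta$ for a fixed $N$. Full support makes $N$ stochastic, so the criterion is again (2).

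### 3.3 Rates for estimated memberships

Fix a model $(\Theta_0,B)$ and call its rows *types*. An $n$-node *blow-up* $\Theta$ repeats each type $\Omega(n)$ times. We measure the worst error over nodes:

$$\ell(\hat\Theta,\Theta)=\min_\Pi\max_{i\in[n]}\|e_i^T(\hat\Theta-\Theta\Pi)\|.$$

**Theorem 3.5.** *(a) There is an estimator using only $A$, $K$ and $\rho$ with the following property. For every identifiable $(\Theta_0,B)$ there is $\gamma>0$ such that, on its blow-ups with $n\rho\ge\log^3n$,*

$$\ell(\hat\Theta,\Theta)=\tilde O\big((n\rho)^{-\gamma}\big)\quad\text{with probability }1-O(n^{-2}).$$

*(b) For each $k\ge1$ and $K=64k+36$, there is a family of identifiable models $(\Theta_\delta,I)$, $\delta\in[0,1]$, in which every community has a node of purity at least $0.99$. On their blow-ups with $\rho\le1/2$ and $n^2\rho\ge1$,*

$$\inf_{\hat\Theta}\ \sup_\delta\ \mathbb P_\delta\Big(\ell(\hat\Theta,\Theta)\ge c_k\,(n^2\rho)^{-1/2^{k+1}}\Big)\ge\frac14$$

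*for some $c_k>0$. This holds even if the type of every node is revealed.*

The proof is in Appendix D. The estimator in (a) is not claimed to be computationally efficient.

**Remark 3.3 (Comparison to [20]).** The row-wise eigenvector bound of [20] holds for the models in (b), with relative error $\tilde O(1/\sqrt{n\rho})$. All of the loss occurs in passing from eigenvectors to memberships. So identifiability cannot replace the pure node assumption in their membership bound, even for $B=I$.

### 3.4 Application to nonnegative matrix factorization

**Theorem 3.6 (Full rank NMF).** *Let $M$ be a rational matrix of rank $K$ with positive entries. Consider factorizations $M=LR^T$ in which $L,R\ge0$ have $K$ columns.*

*(a) Deciding whether one exists is $\exists\mathbb R$-complete.*

*(b) Deciding whether a given rational one is unique, up to scaling and permutation, is $\forall\mathbb R$-complete.*

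*(c) For every real algebraic $\alpha$, some $M$ has a unique such factorization, and the field generated by the entries of $L$ contains $\alpha$ under every scaling.*

Part (a) determines the complexity of the problem shown NP-hard in [24]. That problem is equivalent to nesting a simplex between two polytopes.

## 4 Analysis

The proof of Theorem 3.1 has two steps. We first encode $\mathcal V$ as a set of orthogonal matrices whose columns obey linear constraints. Bilinear gadgets of this kind are standard in universality proofs [1, 7, 22].

We then enforce those constraints using nodes. The difficulty is that a node imposes only an inequality, and imposes it on all communities at once. We handle this with a weighted sum of slacks that is forced to vanish, in the spirit of equilibrium stresses in rigidity theory [6, 17]. Our weights have a large kernel, and the encoded rotations act inside it.

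Throughout, $\eta>0$ is rational and $\eta\le c_0K^{-4}$ for a small absolute constant $c_0$.

### 4.1 From equations to orthogonal frames

**Lemma 4.1.** *Let $r=1+8(d+q)$. There are polyhedral cones $T_1,\dots,T_r\subseteq\mathbb R^r$ and a continuous injection $x\mapsto O(x)$ from $\mathcal V$ to orthogonal matrices such that:*

*(a) $O(x)e_j\in T_j$ and $\|O(x)-I\|\le\eta/4$. Each $T_j$ contains a point within $\eta/4$ of $e_j$, even if $\mathcal V=\emptyset$.*

*(b) Suppose $\|G-I\|\le1/2$ and, for every $j$, both $Ge_j$ and $G^{-T}e_j$ lie in $T_j$. Then $G=O(x)\Lambda$ for some $x\in\mathcal V$ and positive diagonal $\Lambda$.*

*(c) Each $x_a$ is a fixed rational multiple of a ratio of two entries of $O(x)e_1$. For rational input, the inequalities defining the $T_j$ are rational and computable in polynomial time. So is $O(0)$ when $0\in\mathcal V$.*

*Proof.* Introduce the constant $x_0=1$, and add the trivial triples $(a,0,a)$, $a\in[d]$, to $\mathcal E$. We define $m=1+2(d+q)$ vectors in $\mathbb R^{6(d+q)}$.

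The first, $p_1$, depends on $x\in\mathcal Q$. Each triple $f=(a,b,c)$ contributes two vectors $p_f,p_{f'}$, depending on scalars $t_f,t_{f'}\in[-1,1]$. It also has three private coordinate planes, on which all other vectors vanish:

| | plane 1 | plane 2 | plane 3 |
|---|---|---|---|
| $p_1$ | $(x_a,1)$ | $0$ | $(x_b,x_c)$ |
| $p_f$ | $(-1,t_f)$ | $(t_f,1)$ | $0$ |
| $p_{f'}$ | $0$ | $(-1,t_{f'})$ | $(t_{f'},-1)$ |

These vectors are pairwise orthogonal exactly when $t_f=t_{f'}=x_a$ for all $f$ and $x\in\mathcal V$. We then denote them by $p_j(x)$, $j\in[m]$.

We need a two-sided version of this fact. Let $\bar p$ be a second choice, with parameters $\bar x,\bar t$, and suppose $\langle p_j,\bar p_l\rangle=0$ for all $j\ne l$. The three planes give

$$\bar t_f=t_{f'}=x_a,\qquad t_f=\bar t_{f'}=\bar x_a,\qquad x_a\bar x_b=\bar x_c .$$

The trivial triples force $x=\bar x$. Hence

$$p=\bar p=p(x)\quad\text{for some }x\in\mathcal V.\tag{3}$$

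*The cones.* Place the $p_j$ in the last $r-m$ coordinates of $\mathbb R^r$. Let $p_j^0$ be their values when all variables are zero. These are pairwise orthogonal whether or not $0\in\mathcal Q$. For a small rational $h>0$, set

$$F=h\sum_{j\le m}(p_j^0e_j^T-e_jp_j^{0T}),\qquad O_0=(I+F)(I-F)^{-1},\qquad \epsilon_j=\frac{2h}{1-h^2\|p^0_j\|^2}.$$

Then $O_0$ is rational and orthogonal. For $j\le m$, its column $o_j$ is a positive multiple of $e_j+\epsilon_jp_j^0$.

For $j\le m$, let $T_j$ be the cone generated by all allowed vectors $e_j+\epsilon_jp_j$. Its inequalities come from homogenizing those of $\mathcal Q$ or $[-1,1]$. For $j>m$, let $T_j=\operatorname{span}(o_1,\dots,o_j)$.

*The frames.* For $x\in\mathcal V$, put $z_j=e_j+\epsilon_jp_j(x)$. Apply Gram–Schmidt in the order $z_1,\dots,z_m,o_r,o_{r-1},\dots,o_{m+1}$. Let column $j$ of $O(x)$ be the output for the vector with index $j$. It lies in $T_j$: the $z_j$ are already orthogonal, and the output for $o_j$ is orthogonal to every $o_l$ with $l>j$.

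The inputs form a matrix within $O(hr)$ of $I$ in Frobenius norm, and so do the outputs. Taking $h$ to be a small multiple of $\eta/r$ gives (a). Part (c) and injectivity hold because $O(x)e_1\propto z_1$ and $O(0)=O_0$.

*Proof of (b).* Put $H=G^{-T}$. Since $G^TH=I$, (3) shows that the first $m$ columns of both $G$ and $H$ are multiples of $z_1,\dots,z_m$ for one $x\in\mathcal V$. Their remaining columns are therefore orthogonal to these vectors.

For $j>m$, the vectors of $T_j$ orthogonal to $z_1,\dots,z_m$ form a space of dimension $j-m$, because the matrix $(\langle z_i,o_l\rangle)_{i,l\le m}$ is close to $I$. This space is spanned by columns $m+1,\dots,j$ of $O(x)$.

So $O(x)^TG$ and $O(x)^TH$ are both upper triangular. Each is the inverse transpose of the other, so they are diagonal. The diagonal is positive because $\|O(x)^TG-I\|<1$. ∎

### 4.2 From frames to nodes

Let $K=4r$, and index the communities by $k=(j,\alpha)\in[r]\times[4]$. Define

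$$u=\tfrac12(1,1,-1,-1)^T,\qquad U=I_r\otimes u,\qquad\Psi=I-UU^T.$$

We lift an $r\times r$ matrix $G$ to

$$G^\uparrow=I+U(G-I)U^T.$$

Lifting respects products, transposes and inverses. All row and column sums of $G^\uparrow$ equal one.

Let $S$ be the permutation matrix that swaps $(j,1)$ with $(j,2)$ and $(j,3)$ with $(j,4)$ for every $j$. Our weight matrix is

$$W=J-I+S.$$

It is symmetric, its diagonal is zero, and its other entries are 1 or 2. Also $\|W\|=K$ and $WU=0$, so $W=\Psi W$.

**Definition 4.1 (Node matrix).** Let $T=(T_1,\dots,T_r)$ be polyhedra in $\mathbb R^r$. For $k=(j,\alpha)$, consider these conditions on a vector $y$ with $\mathbf 1^Ty=1$:

$$\Psi(y-e_k)=0,\qquad U^Ty/u_\alpha\in T_j.\tag{4}$$

Multiply the constant terms by $\mathbf 1^Ty$, and write the conditions as $\langle a,y\rangle\ge0$ for $a$ in a finite set $\mathcal A_k$ with $\|a\|_\infty\le1$. For the equalities on the left, use $a=\pm\frac12(\Psi e_i-\Psi_{ik}\mathbf 1)$, $i\in[K]$.

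The matrix $X(T)$ has the following rows, each divided by its sum:

- *corner rows* $e_k+\eta\mathbf 1$, for $k\in[K]$;
- *facet rows* $We_k+a/4$, for $k\in[K]$ and $a\in\mathcal A_k$.

Before normalization, a facet row has sum at least $3K/4$. Its $k$th entry lies in $[-1/4,1/4]$, and its other entries lie in $[3/4,9/4]$. The corner rows give $X(T)$ rank $K$.

**Lemma 4.2 (Feasibility).** *(a) If $Ge_j\in T_j$ for all $j$ and $\|G-I\|_{\max}\le\eta$, then $X(T)G^\uparrow\ge0$.*

*(b) If every $T_j$ and $T_j'$ contains a point within $\eta$ of $e_j$, then $X(T)X(T')^T$ has positive entries.*

*Proof.* (a) Let $y_l=G^\uparrow e_l$. It has sum one and $\|y_l-e_l\|_\infty\le\eta$, so the corner rows are nonnegative on it.

A facet row for $k\ne l$ takes a value of at least $3/4-9K\eta/4>0$ on $y_l$. For $k=l$, we have $\langle We_k,y_k\rangle=W_{kk}=0$ because $WU=0$. Also $y_k$ satisfies (4), since $U^Ty_k/u_\alpha=Ge_j$. So $\langle a,y_k\rangle\ge0$.

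(b) Two corner rows have a positive inner product. By the entry bounds above, so do two facet rows.

Some $y$ satisfying (4) has $\|y-e_k\|_1\le K\eta$, so $a_k\ge-K\eta$ for every $a\in\mathcal A_k$. Before normalization, a corner row and a facet row therefore have inner product at least $-K\eta/4+3K\eta/4>0$. ∎

The next lemma is the main step. It shows that every factorization comes from a lift.

**Lemma 4.3 (Rigidity).** *Suppose $X(T)Y\ge0$ and $X(T')Y^{-T}\ge0$. Then $Y$ equals $G^\uparrow$ times a monomial matrix, where $\|G-I\|\le1/2$, $Ge_j\in T_j$ and $G^{-T}e_j\in T_j'$ for all $j$.*

*Proof.* **Step 1: localization.** The corner rows show that $L=(I+\eta J)Y$ and $R=(I+\eta J)Y^{-T}$ are nonnegative. Their product is

$$LR^T=I+(2\eta+K\eta^2)J,$$

whose off-diagonal entries are at most $3\eta$.

For each $i$, some $k$ has $L_{ik}R_{ik}\ge1/K$. Two indices $i\ne i'$ cannot share such a $k$, since that would give

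$$K^{-2}\le(L_{ik}R_{i'k})(L_{i'k}R_{ik})\le9\eta^2.$$

After permuting columns, we thus have $L_{kk}R_{kk}\ge1/K$ for all $k$. For $l\ne k$,

$$\frac{L_{lk}}{L_{kk}}=\frac{L_{lk}R_{kk}}{L_{kk}R_{kk}}\le3K\eta,$$

and the same holds for $R$.

The column sums of $Y$ and $Y^{-T}$ are positive, as those of $L$ and $R$ are. Rescale $Y$ to have unit column sums. Then write $Y^{-T}=Z\Delta$, where $Z$ has unit column sums and $\Delta$ is positive diagonal.

Put $Y=I+E$ and $Z=I+E'$. The off-diagonal entries of $E$ and $E'$ are $O(K\eta)$, and their columns sum to zero. Since $Y^TZ=\Delta^{-1}$, we get

$$\|E\|_F+\|E'\|_F+\|\Delta-I\|_F=O(K^{5/2}\eta).\tag{5}$$

**Step 2: the slacks control the columns.** Define

$$\sigma_k=\langle We_k,Ye_k\rangle,\qquad\sigma_k'=\langle We_k,Ze_k\rangle,\qquad\tau=\sum_k(\sigma_k+\sigma_k').$$

The facet rows for the equalities in (4) give $|(\Psi E)_{ik}|\le8\sigma_k$ and $|(\Psi E')_{ik}|\le8\sigma_k'$. So all slacks are nonnegative, and

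$$\|\Psi E\|_F+\|\Psi E'\|_F\le8\sqrt K\,\tau.\tag{6}$$

**Step 3: the slacks control the rows.** Multiply $Y\Delta Z^T=I$ on the right by $\Psi$. This gives

$$Y\Delta\Psi-\Psi=-Y\Delta(\Psi E')^T,$$

which has Frobenius norm $O(\sqrt K\tau)$ by (5) and (6). The same bound then holds for

$$\Psi(\Delta-I)\Psi=\Psi(Y\Delta\Psi-\Psi)-(\Psi E)\Delta\Psi.$$

The diagonal of $\Psi\operatorname{diag}(v)\Psi$ is $(\Psi\circ\Psi)v$, where $\circ$ is the entrywise product. The matrix $\Psi\circ\Psi=I_r\otimes(I_4/2+J_4/16)$ has smallest eigenvalue $1/2$. Hence $\|\Delta-I\|_F=O(\sqrt K\tau)$, and

$$\|E\Psi\|_F=\|(Y\Delta\Psi-\Psi)-Y(\Delta-I)\Psi\|_F=O(\sqrt K\tau).\tag{7}$$

**Step 4: the slacks vanish.** The matrix $Y^TZ$ is diagonal and $W$ has zero diagonal. Therefore

$$0=\operatorname{tr}(WY^TZ)=\tau+\operatorname{tr}(WE^TE').$$

Using $EW=E\Psi W$ together with (5) and (7),

$$\tau\le\|E\Psi\|_F\,\|W\|\,\|E'\|_F=O(K^4\eta)\,\tau.$$

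For small $c_0$, this forces $\tau=0$.

Now $\Psi E=E\Psi=0$ and $\Delta=I$. So $Y=G^\uparrow$ with $G=U^TYU$, and $Z=(G^{-T})^\uparrow$. With all slacks zero, the facet rows say exactly that $Ge_j\in T_j$ and $G^{-T}e_j\in T_j'$. Finally, (5) gives $\|G-I\|\le1/2$. ∎

### 4.3 Completing the proofs

*Proof of Theorem 3.1.* Choose $\eta\le\epsilon/K$, take $T$ from Lemma 4.1, and set

$$X=X(T),\qquad P=XX^T,\qquad\Theta(x)=X\,O(x)^\uparrow.$$

By Lemma 4.2, $P$ has positive entries and $\Theta(x)\ge0$. The rows of $\Theta(x)$ sum to one, and $\Theta(x)\Theta(x)^T=P$. The corner rows of $\Theta(x)$ form the matrix

$$\frac{O(x)^\uparrow+\eta J}{1+K\eta},\tag{8}$$

whose diagonal entries are at least $1-K\eta$.

Conversely, let $P=LCL^T$ with $L,C\ge0$ of inner dimension $K$ and $C$ symmetric. By (1), $L=XY$ and $LC=XY^{-T}$. Both are nonnegative, so Lemmas 4.3 and 4.1(b) give

$$Y=(O(x)\Lambda)^\uparrow D\Pi$$

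with $x\in\mathcal V$ and $D$ positive diagonal. Hence

$$C=(Y^TY)^{-1}=\Pi^TD^{-1}(\Lambda^{-2})^\uparrow D^{-1}\Pi.$$

Block $j$ of $(\Lambda^{-2})^\uparrow$ is $I_4+(\Lambda_{jj}^{-2}-1)uu^T$. It has off-diagonal entries of both signs unless $\Lambda_{jj}=1$. So $C\ge0$ forces $\Lambda=I$. It follows that $C$ is diagonal and $LC^{1/2}=\Theta(x)\Pi$.

If $L$ is stochastic, then $Y\mathbf 1=\mathbf 1$. This gives $D=I$ and $C=I$.

Finally, every $O(x)^\uparrow$ is close to $I$, so $\Theta(x)\Pi=\Theta(x')$ implies $\Pi=I$ and $x=x'$. Thus $\mathcal V\to\mathcal F(P)$ is a continuous bijection from a compact space to a Hausdorff space, and hence a homeomorphism. Part (c) follows from Lemma 4.1(c). ∎

*Proof of Theorem 3.6.* Membership in $\exists\mathbb R$ is immediate. Uniqueness is in $\forall\mathbb R$, since it fails exactly when another left factor has a column proportional to no column of $L$.

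Let $T^1_j=\{g\in T_j:g_j=1\}$ and $M=X(T^1)X(T)^T$. This matrix has rank $K$, and its entries are positive by Lemma 4.2(b). Let $G(x)$ be $O(x)$ with its columns rescaled to make the diagonal entries one. Both $G(x)$ and $G(x)^{-T}$ are within $\eta$ of $I$.

By (1) and Lemmas 4.1–4.3, the factorizations of $M$ are, up to scaling and permutation, exactly

$$L=X(T^1)\,G(x)^\uparrow,\qquad R=X(T)\,(G(x)^{-T})^\uparrow,\qquad x\in\mathcal V.$$

Distinct points $x$ give inequivalent factorizations, and the one at $x=0$ is rational. By Lemma 4.1(c), the coordinates of $x$ lie in the field generated by any rescaling of $L$. Now apply Lemma 2.2(b) and (c). ∎

## 5 Conclusion

Identifiability of the MMSB is as hard to decide as the unsolvability of polynomial systems. This holds for perfectly assortative communities, and also for full rank models with pure nodes. Structural assumptions do more than ensure uniqueness: without them, an identifiable model can have an arbitrarily poor polynomial rate.

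Two quantitative questions remain. One is the exact order of the worst rate exponent as a function of $K$. The other is the smallest number of zeros per row that gives almost everywhere identifiability, since we have not optimized the constants in Theorem 3.4.

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 2022.

[2] E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. *JMLR*, 2008.

[3] G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

[4] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, J. Worrell. Nonnegative matrix factorization requires irrationality. *SIAM J. Appl. Algebra Geom.*, 2017.

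[6] R. Connelly. Rigidity and energy. *Invent. Math.*, 1982.

[7] M. Dobbins, A. Holmsen, T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213.

[8] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.

[9] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.

[10] N. Gillis, R. Luce. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019.

[11] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

[12] K. Huang, X. Fu. Detecting overlapping and correlated communities without pure nodes: identifiability and algorithm. *ICML*, 2019.

[13] K. Huang, N. Sidiropoulos, A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.*, 2014.

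[14] S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.

[15] J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.

[16] D. Kokol Bukovšek, H. Šmigoc. Symmetric nonnegative matrix trifactorization. *Linear Algebra Appl.*, 2023.

[17] R. Krone, K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2021.

[18] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[19] X. Mao, P. Sarkar, D. Chakrabarti. On mixed memberships and symmetric nonnegative matrix factorizations. *ICML*, 2017.

[20] X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.

[21] D. Richman, H. Schneider. Primes in the semigroup of non-negative matrices. *Linear Multilinear Algebra*, 1974.

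[22] Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.

[25] Y. Zhang, E. Levina, J. Zhu. Detecting overlapping communities in networks using spectral methods. arXiv:1412.3432.

# Appendix

## A Proof of Lemma 2.2

(a) A compact semialgebraic set is homeomorphic to a finite simplicial complex [4]. After barycentric subdivision, a vertex set is a face exactly when all its pairs are edges. The complex is then

$$\{x\ge0:\ \mathbf 1^Tx=1,\ x_ax_b=0\text{ for every non-edge }ab\}.$$

One extra variable, fixed at zero, puts this in the required form.

(b) By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ have a solution with every $\xi_i\in[1/2,2]$.

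Introduce $s,w,w'\in[0,1]$ with $s^2=w'$ and $4w=w'$, and variables $x_i$ with $s/4\le x_i\le s$. Replace the three forms by $x_i=s/2$, $x_i+x_j=x_l$ and $x_ix_j=w$.

The only solution with $s=0$ is the origin. Solutions with $s>0$ correspond to solutions $\xi=2x/s$ of the original system. This proves the second claim. Adding the constraint $s=1$ proves the first, since an empty polytope can be detected by linear programming.

(c) Scale $\alpha$ by a nonzero rational so that it lies in $(-1,1)$. Use one variable for each of its powers up to its degree. Its minimal polynomial and a rational isolating interval are then linear constraints. ∎

## B Proof of Theorem 3.3

Equation (2) is a symmetric trifactorization in the sense of [16]. We use support arguments of the kind applied to prime nonnegative matrices in [21].

Let $M_0$ be an instance of Theorem 3.6(a), of rank $K_0$, with its rows scaled to sum to one. We construct a model that is identifiable exactly when $\operatorname{rank}_+M_0>K_0$.

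**Construction.** Put $k=2K_0$. Choose rows $b_1,\dots,b_k$ of $M_0\oplus M_0$ that form a basis of its row space.

Form $k$ disjoint paths whose vertices are labeled by rows of $M_0\oplus M_0$. Path $\pi$ carries $\nu$ copies of every row and one more copy of $b_\pi$. Order the labels so that the two diagonal blocks alternate along each path. If there are $v$ vertices in total, there are $v-k$ edges.

Let $M$ have one row per vertex, consisting of its label followed by its edge-incidence vector. We choose $\nu$ to give $M$ full row rank.

A left null vector must alternate in sign along each path. So it suffices that the $k$ alternating sums of labels be independent. These sums are $\nu s\pm b_\pi$ for a fixed vector $s$ in the row space. In the basis $(\pm b_\pi)$, their determinant is $1+\nu c$ for some constant $c$. It is nonzero for some $\nu\in\{1,2\}$.

Scale the rows of $M$ to sum to one, and set

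$$\Theta=I,\qquad B=\begin{pmatrix}0&M\\M^T&I\end{pmatrix}.$$

The matrix $B$ is invertible because $MM^T$ is.

**Case 1: $\operatorname{rank}_+M_0=K_0$.** Factor the label columns of $M$ with $k$ nonnegative rank one terms, and use one term for each edge column. This gives $M=N_1H$ with $N_1$ square. Rescale the terms so that $H$ is stochastic. Then $N_1$ is stochastic too, and (2) holds with

$$N=N_1\oplus I,\qquad B'=\begin{pmatrix}0&H\\H^T&I\end{pmatrix}.$$

An interior vertex of a path has weight $1/3$ on each of its two edge terms, and total weight $1/3$ on the rest. This is the promised second representation.

**Case 2: $\operatorname{rank}_+M_0>K_0$.** We first show that

$$M=N_1H,\quad N_1\in\mathbb R_{\ge0}^{v\times v},\quad H\ge0\qquad\Longrightarrow\qquad N_1\text{ is monomial}.\tag{9}$$

Let $\mathcal U$ be the set of vertices $i$ for which no column of $N_1$ has support exactly $\{i\}$. At most $|\mathcal U|$ columns are nonzero on $\mathcal U$.

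Consider an edge $\{i,i'\}$ with $i\in\mathcal U$. Some term contributes to the entry of $M$ in row $i$ and this edge's column. Its column of $N_1$ is supported within $\{i,i'\}$, and hence exactly on $\{i,i'\}$. This term contributes nothing to the label columns, because adjacent labels have disjoint supports. Different edges give different terms. Therefore

$$|\mathcal U|\ \ge\ \#\{\text{edges meeting }\mathcal U\}+\operatorname{rank}_+(\text{labels of }\mathcal U).$$

A proper subset of a path meets at least as many edges as it has vertices. A whole path meets one fewer. Suppose $\mathcal U$ is nonempty.

- If it contains no whole path, the right side is at least $|\mathcal U|+1$.
- If it contains a whole path, it contains every label. The right side is then at least $|\mathcal U|-k+2\operatorname{rank}_+M_0>|\mathcal U|$.

Both are impossible, so $\mathcal U=\emptyset$. This proves (9).

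Now suppose $B=NB'N^T$, and call the supports of the columns of $N$ *components*. Whenever $B'_{ab}>0$, the matrix $B$ is positive on the product of components $a$ and $b$.

Let $j$ be an index in the second block. Since $B_{jj}>0$, there are components $a,b$ containing $j$ with $B'_{ab}>0$. Neither contains another second-block index, because that block is $I$. They cannot both meet the first block, because that block is zero. So one of them is $\{j\}$.

After setting aside these singletons, $v$ components remain, and only they can meet the first block. Applying (9) to the upper right block of $N(B'N^T)$ shows that each contains exactly one first-block index, a different one for each. Call the component containing $i$ by the name $a_i$. The zero block of $B$ gives $B'_{a_ia_{i'}}=0$ for all $i,i'$.

Consequently, $M_{ij}>0$ implies $B'_{a_i,\{j\}}>0$. Each row of $M$ has at least two positive entries. If $a_i$ contained a second-block index $j'$, we would get $B_{j'j}>0$ for some $j\ne j'$, a contradiction.

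So all components are singletons, and $N$ is a permutation matrix. By Lemma 2.1, the model is identifiable. ∎

## C Proof of Theorem 3.4

The symmetric matrices vanishing on $Z$ form a space of dimension $D_0=K(K+1)/2-|E(Z)|$. Almost all of them are invertible.

Suppose an invertible $B$ satisfies (2) with $N$ not a permutation matrix. Permute the columns of $N$ so that its diagonal is positive, and let $S_k\ni k$ be the support of column $k$. Call $k$ *small* if $|S_k|\le K/20$, and *large* otherwise. Let $t$ be the number of large indices, and let

$$s=\sum_{k\text{ small}}(|S_k|-1).$$

Then $s+t>0$. There are finitely many support patterns, so it suffices to show that each gives a semialgebraic set of matrices $B$ of dimension less than $D_0$.

**Case 1: $7s>tK$.** If $l\in\Gamma(S_k)$, then $N_{ik}B'_{kl}N_{ll}\le B_{il}=0$ for some $i\in S_k$. So $B'_{kl}=0$. By Assumption 3.1(1), the number of unordered pairs forced to vanish is at least

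$$\tfrac12\sum_k|\Gamma(S_k)|\ge|E(Z)|+8s.$$

Thus $B'$ has at most $D_0-8s$ free entries, and $N$ has at most $s+tK$. The dimension is at most $D_0+tK-7s<D_0$.

**Case 2: $7s\le tK$.** Here $t\ge1$. By Assumption 3.1(2), $B'$ vanishes on the block of large indices. Since $B'$ is invertible, $t\le K/2$.

Put $H=N^{-1}B=B'N^T\ge0$. The matrix $B=NH$ is positive on $S_k\times\operatorname{supp}(e_k^TH)$. So each large row of $H$ has at most $K/20$ nonzero entries. Collect these rows in $H_1$.

Let the rows of $Y\in\mathbb R^{t\times K}$ be the reduced echelon basis of the orthogonal complement of the small columns of $N$. Let $\mathcal I$ be its pivot set. The large rows of $N^{-1}$ span the same space. Hence, for some $t\times t$ matrix $G$,

$$YB=GH_1,\qquad YBY^T=0.$$

Given $Y$, $G$, $H_1$ and $B_{\mathcal I^c\mathcal I^c}$, the first equation determines $B_{\mathcal I\mathcal I^c}$. The second then determines $B_{\mathcal I\mathcal I}$.

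These four objects have at most $s$, $t^2$, $tK/20$ and $D_0-(tK-t^2/2-tK/20)$ parameters respectively. The last count uses Assumption 3.1(3). The dimension is therefore at most

$$D_0+tK\left(-1+\tfrac34+\tfrac1{10}+\tfrac17\right)=D_0-\frac{tK}{140}<D_0.\qquad∎$$

**Graphs satisfying Assumption 3.1.** Let $Z$ be $z$-regular, with $z\ge1600$ and $K\ge z^2$. Suppose its nontrivial eigenvalues are at most $2\sqrt z$ in absolute value, and that any two vertices share at most $z/2$ neighbors. For fixed $z$, a random regular graph has both properties with probability tending to one, the first by [9].

Condition (3) is immediate. Condition (2) follows from the expander mixing lemma [11], since $z/20\ge2\sqrt z$.

For condition (1), Tanner's spectral bound gives

$$|\Gamma(S)|\ge\frac{|S|}{4/z+|S|/K}.$$

This is at least $19|S|$ when $z/2\le|S|\le K/20$, and at least $z|S|/4.5$ when $5\le|S|<z/2$. Both exceed $z+16|S|$ in their ranges. For $2\le|S|\le4$, we have $|\Gamma(S)|\ge3z/2\ge z+48$.

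## D Proof of Theorem 3.5

**Part (a).** Let $Q$ and $\hat Q$ project onto the $K$ eigenvectors of $P$ and $A$ with the largest absolute eigenvalues. In a blow-up, the rows of $Q$ have norm $O(n^{-1/2})$, and the nonzero eigenvalues of $\rho P$ have magnitude of order $n\rho$.

Under these conditions and $n\rho\ge\log^3n$, the general low rank bound [20, Theorem F.1] and [18, Theorem 5.2] give, with probability $1-O(n^{-2})$,

$$\max_i\|e_i^T(\hat Q-Q)\|=O\Big(\frac{\log^{5/4}n}{n\sqrt\rho}\Big),\qquad\|A-\rho P\|=O(\sqrt{n\rho}).$$

Neither result needs pure nodes. Put $\hat P=\hat QA\hat Q/\rho$. From

$$\rho(\hat P-P)=(\hat Q-Q)A\hat Q+Q(A-\rho P)\hat Q+\rho P(\hat Q-Q),$$

we get $\zeta:=\|\hat P-P\|_{\max}=\tilde O((n\rho)^{-1/2})$.

Let $(\hat\Theta,\hat B)$ minimize $\|\hat\Theta\hat B\hat\Theta^T-\hat P\|_{\max}$ over all $K$-community models. Its probability matrix is within $2\zeta$ of $P$ entrywise.

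Restrict to any subsample with two nodes of each type. The restricted model is identifiable, and its parameter space is a fixed compact semialgebraic set. Łojasiewicz's inequality [4] states that continuous semialgebraic functions on such a set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|\le C|f|^{2\gamma}$ for some $C,\gamma>0$. Take $f$ to be the entrywise error in $P$ and $g=\ell$. The loss on every subsample is then $O(\zeta^{2\gamma})$.

Two subsamples differing in one node share a node of each type. The columns of $\Theta_0$ are distinct, so for small $\zeta$ the two optimal permutations agree. Such exchanges connect all subsamples. Hence one permutation works for every node.

**Part (b).** Apply Theorem 3.1, with $\epsilon=0.01$, to

$$x\in[0,1]^{k+1},\qquad x_i^2=x_{i+1}\ \ (i\le k),\qquad x_{k+1}=\delta.$$

There is a unique solution $x(\delta)$, and its first coordinate is $\delta^{1/2^k}$. So the resulting model $(\Theta_\delta,I)$ is identifiable, and $K=64k+36$.

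The parameter $\delta$ enters Definition 4.1 only through the normals for $x_{k+1}=\delta$. With a common scaling, these are affine in $\delta$. Hence $\|P_\delta-P_0\|_{\max}\le C_k\delta$.

The entries of $P_0$ are positive. So, for a fixed assignment of types to nodes,

$$\mathrm{KL}(\mathbb P_\delta\,\|\,\mathbb P_0)\le\sum_{i\le j}\frac{\rho^2(P_\delta-P_0)_{ij}^2}{\rho(P_0)_{ij}\,(1-\rho(P_0)_{ij})}\le C_k'\,n^2\rho\,\delta^2.$$

On the other hand, one entry of $O(x(\delta))e_1$ is at least $\epsilon_1\delta^{1/2^k}/2$, and the same entry vanishes at $\delta=0$. By (8), the corner rows of $\Theta_\delta$ and $\Theta_0$ differ by a constant multiple of this amount. Any nontrivial permutation makes them differ by at least $1/2$. Thus

$$\ell(\Theta_\delta,\Theta_0)\ge c_k'\,\delta^{1/2^k}.$$

Take $\delta$ to be a small constant multiple of $(n^2\rho)^{-1/2}$. Pinsker's inequality then bounds the total variation distance by $1/2$. By Le Cam's two-point method [23], any estimator errs by at least half of this separation, with probability at least $1/4$, under one of the two models. ∎
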